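# On Common Fixed Points in Banach Spaces: When Boundedly Many Evaluations Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ pseudocontractive $L$-Lipschitz self-mappings of a closed convex set of diameter at most one, and assume that they have a common fixed point. We determine the real Banach spaces in which a point with all residuals at most $\varepsilon$ can be found with a number of evaluations depending only on the space, $m$, $L$, and $\varepsilon$. They are the spaces that satisfy a geometric condition on intersections of two balls, which is strictly weaker than uniform convexity. In every other space, some accuracy admits no such bound, even for two nonexpansive mappings, exact evaluations, and randomized methods. Consequently, a space is superreflexive if and only if such bounds exist for some equivalent norm. On separable sets the condition also yields a strongly convergent method with a uniform residual rate.

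## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. A mapping $T:C\to C$ with Lipschitz constant $L$ is *nonexpansive* if $L\le1$ and a *contraction* if $L<1$. It is *pseudocontractive* if

$$\|x-y\|\le\|(1+t)(x-y)-t(Tx-Ty)\|,\qquad x,y\in C,\ t>0. \tag{1}$$

Every nonexpansive mapping is pseudocontractive. We write $F(T)$ for the fixed point set of $T$. Given $T_1,\dots,T_m:C\to C$ with $\mathcal F:=\bigcap_jF(T_j)\ne\emptyset$, we call $x\in C$ an *$\varepsilon$-solution* if

$$\max_{1\le j\le m}\|x-T_jx\|\le\varepsilon. \tag{2}$$

Variational inequalities lead to the same problem. Their solutions are the fixed points of $P_C(I-\gamma A)$ in a Hilbert space, and this mapping is nonexpansive when $A$ is inverse strongly monotone and $\gamma>0$ is small.

For Hilbert spaces, Alghamdi, Shahzad, and Zegeye [1] combined Ishikawa's iteration [2] with a viscosity term:

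$$y_n=(1-\lambda_n)x_n+\lambda_nT_nx_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)(a_nx_n+b_nT_ny_n+c_nGx_n). \tag{3}$$

Here $T_n$ cycles through a family of Lipschitz pseudocontractions, $f$ is a contraction, and $G$ is an average of the identity and of mappings $P_C(I-\gamma A_j)$. Their aim was to carry strong convergence from one problem to a finite family.

In Banach spaces, this passage is where geometry enters. For one nonexpansive mapping of a set of diameter at most one, boundedly many evaluations give (2) in every normed space [3, 4]; see [5, 6] for optimality results. Commuting families can also be treated without assumptions on the norm [7]. For noncommuting nonexpansive families, the usual tool is Bruck's identity $F(\sum_j\theta_jT_j)=\mathcal F$ for convex combinations with positive weights [8], which also underlies the use of $G$ in (3). It relies on strict convexity, and explicit residual bounds are available under uniform convexity [9].

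Without such assumptions the classical schemes fail. On the triangle $\{s,t\ge0,\ s+t\le1\}$ in $\ell_1^2$, the nonexpansive mappings $T_1(s,t)=(s+t,0)$ and $T_2(s,t)=(0,s+t)$ fix the origin. Starting from $(1,0)$, evaluations and convex combinations never leave the line $s+t=1$, where the larger residual is at least $1$. A grid search nevertheless solves this problem. So the question should be asked about all methods: *in which Banach spaces can finite families be solved with a bounded number of evaluations?*

A *method* knows $X$, $C$, $m$, $L$, and $\varepsilon$. It evaluates the mappings exactly at points of $C$, each chosen as an arbitrary function of the earlier answers, and then outputs a point of $C$. Only evaluations are counted. A *randomized method* is a random choice of such a method.

**Definition 1.** An *$(\varepsilon,\delta,n)$-configuration* consists of points $x,y,p_1,\dots,p_n\in X$ such that $\|x-y\|\ge\varepsilon$ and, for $1\le k\le n$,

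$$\|p_k-x\|\le1,\qquad\|p_k-y\|\le1,\qquad\operatorname{dist}\big(p_k,\operatorname{conv}\{x,y,p_1,\dots,p_{k-1}\}\big)\ge1-\delta. \tag{4}$$

The space $X$ satisfies the *lens condition* if for every $\varepsilon>0$ there are $\delta\in(0,1)$ and $n\ge1$ for which no such configuration exists.

Uniformly convex spaces satisfy the condition with $n=1$. Finite-dimensional spaces satisfy it by compactness.

We prove that the lens condition is necessary and sufficient for evaluation bounds that are uniform over closed convex sets of diameter at most one (Theorem 9). This gives an algorithmic characterization of superreflexivity (Corollary 11). For separable $C$, the condition also yields strong convergence (Theorem 10). The main work lies in the necessity, because an exact evaluation may reveal a solution through an arbitrarily small signal.

Several ingredients have classical origins. The last inequality in (4) is modeled on the diametral sequences of Brodskii and Milman [10]. Uniqueness of centers was linked to convexity by Garkavi [11] and to fixed points by Edelstein [12]. Releasing information one level at a time is the lower bound technique of Nemirovsky and Yudin [13]. Trees in non-superreflexive spaces appear in [14], and the bases of Lemma 3 were used for metric embeddings in [15]. To our knowledge, Definition 1 and the characterization are new.

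## 2. Preliminaries

We write $B(x,r)$ for a closed ball. A normed space $Y$ is *finitely representable* in $X$ if, for each finite-dimensional $F\subset Y$ and $\eta>0$, some linear $S:F\to X$ satisfies $\|y\|\le\|Sy\|\le(1+\eta)\|y\|$. Ultrapowers of $X$ have this property [16]. The space $X$ is *superreflexive* if every Banach space finitely representable in it is reflexive. Every superreflexive space has an equivalent uniformly convex norm [17].

**Lemma 2** (cf. [18]). *Let $\operatorname{diam}C\le1$ and let $T:C\to C$ be an $L$-Lipschitz pseudocontraction, $L\ge1$. There is a nonexpansive $R:C\to C$ with $F(R)=F(T)$ and $\|x-Tx\|\le4L\|x-Rx\|$. Moreover, $k$ evaluations of $T$ give a point of $C$ within $2^{-k}$ of $Rx$.*

*Proof.* Put $t=1/(2L)$. Let $Rx$ be the fixed point of $y\mapsto(x+tTy)/(1+t)$, a $\frac12$-contraction of $C$. Picard iteration gives the last claim. We have $x=(1+t)Rx-tTRx$, so $F(R)=F(T)$, and $R$ is nonexpansive by (1). Also $\|Rx-TRx\|=2L\|x-Rx\|$, whence $\|x-Tx\|\le(1+3L)\|x-Rx\|$. □

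**Lemma 3** (see [19], and also [15]). *If $X$ is not superreflexive, there is a norm on the finitely supported sequences $\sum a_se_s$, finitely representable in $X$, with two properties. It is unchanged when the indices are moved in an order-preserving way. It does not increase when two consecutive coefficients are replaced by their sum.*

**Lemma 4.** *Let $X$ satisfy the lens condition and let $\varepsilon>0$. There are $\delta\in(0,1)$ and $Q\in\mathbb N$ with the following property. If $C$ is convex, $r>0$, and $x,y\in C$ satisfy $\|x-y\|\ge\varepsilon r$, then $C\cap B(x,r)\cap B(y,r)$ is covered by $Q$ balls of radius $(1-\delta)r$ with centers in $C$.*

*Proof.* Suppose that there is no $(\varepsilon,\delta_0,n)$-configuration. We may assume that $r=1$ and that the intersection is nonempty. Choose in it a maximal sequence $p_1,\dots,p_l$ satisfying (4) with $\delta_0$. Then $0\le l<n$, and every point of the intersection is within $1-\delta_0$ of $\operatorname{conv}\{x,y,p_1,\dots,p_l\}\subset C$. This polytope has dimension at most $n$ and diameter at most $2$. It therefore contains a $\delta_0/2$-net of at most $(1+8/\delta_0)^n$ points. Take $\delta=\delta_0/2$. □

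**Lemma 5.** *Let $X$ satisfy the lens condition and let $R_1,\dots,R_m:C\to C$ be nonexpansive. Suppose that $a\in C$, $z_k\in C\cap B(a,r)$, and $\|z_k-R_jz_k\|\to0$ for every $j$. Then the $R_j$ have a common fixed point in $B(a,2r)$.*

*Proof.* Fix a free ultrafilter $\mathcal U$, and put $\tau(x)=\lim_{\mathcal U}\|x-z_k\|$ and $\rho=\inf_C\tau$. We claim that the diameter of $\{x\in C:\tau(x)<s\}$ tends to zero as $s\downarrow\rho$. This is clear if $\rho=0$. Let $\rho>0$, and suppose that the set contains $x,y$ with $\|x-y\|\ge\varepsilon s$. One of the balls of Lemma 4 contains $z_k$ for $\mathcal U$-almost all $k$. Hence $\rho\le(1-\delta)s$, which is false for $s$ near $\rho$.

By completeness, $\tau$ has exactly one minimizer $p$ in $C$. Since $\tau(R_jp)\le\tau(p)$, we get $R_jp=p$. Finally, $\|p-a\|\le\tau(p)+\tau(a)\le2r$. □

**Lemma 6.** *Let $X$ be superreflexive and fail the lens condition.*

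(a) *Some ultrapower of $X$ contains a weakly null sequence $(f_k)$ and points $c_1\ne c_2$ such that $\|f_k-c_i\|\le1$ and $\liminf_k\|f_k-w\|\ge1$ for all $w\in\Delta:=\operatorname{conv}\{0,c_1,c_2\}$.*

(b) *The norm of $E=\operatorname{span}\{c_1,c_2\}$ extends to a norm on $Y=E\oplus\operatorname{span}\{e_s:s\in\mathbb Z\}$ for which $Y$ is finitely representable in $X$. The value $\|w+\sum a_se_s\|$ is unchanged when the indices are moved in an order-preserving way, and it does not increase when terms $a_se_s$ are deleted. Moreover,*

$$\|e_0-c_i\|=1,\qquad1\le\|e_0\|\le2,\qquad\|w\|\le1\le\|e_0-w\|\quad(w\in\Delta). \tag{5}$$

*Proof.* For some $\varepsilon>0$ there is an $(\varepsilon,1/n,n)$-configuration for every $n\ge2$. Translate these so that $x=0$ and pass to an ultrapower. We obtain $x\ne y$ and an infinite sequence $(p_k)$ satisfying (4) with $\delta=0$. The ultrapower is reflexive, so we may assume that $p_k\rightharpoonup u$. By Mazur's theorem, $u\in\overline{\operatorname{conv}}\{p_k\}$. Hence $\liminf\|p_k-w\|\ge1$ for $w\in\operatorname{conv}\{x,y,u\}$. Subtracting $u$ from all the points gives (a).

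For (b) we use the spreading model construction [20]. By Ramsey's theorem and diagonalization, we may pass to a subsequence for which all the limits

$$\Big\|w+\sum_{i=1}^la_ie_{s_i}\Big\|:=\lim_{k_1<\dots<k_l,\ k_1\to\infty}\Big\|w+\sum_{i=1}^la_if_{k_i}\Big\|\qquad(s_1<\dots<s_l)$$

exist. To delete the $i$th term, place the other indices far out, leaving for $k_i$ a gap that supports a convex combination of the $f_k$ of arbitrarily small norm. Averaging over $k_i$ with the weights of this combination proves the deletion property.

That property and (a) give (5), and they show that the limit seminorm is a norm. Convergence is uniform on bounded finite-dimensional sets, which gives finite representability. □

We now prepare the lower bounds. Consider a finite rooted tree of depth $K\ge N+1$ in which nodes of equal depth have equally many children. Let $\omega$ be a uniformly random leaf, and let $\nu|k$ denote the ancestor of a node $\nu$ at depth $k$. For each leaf, let $T_1^\omega,T_2^\omega$ be contractions of a fixed finite-dimensional compact convex set $C$, with a common fixed point.

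We call this family *$(N,\gamma,d)$-blind* if the following holds for each $z\in C$ and $1\le k\le N+1$. There is a function $G_{k,z}$ from the nodes of depth $k$ to $C\times C$ such that the event

$$(T_1^\omega z,T_2^\omega z)=G_{k,z}(\omega|k),\qquad\|T_1^\omega z-T_2^\omega z\|\ge d \tag{6}$$

has probability at least $1-\gamma$, conditionally on any value of $\omega|(k-1)$.

**Lemma 7.** *Suppose that a space finitely representable in $X$ contains a set of diameter at most $D$ carrying an $(N,\gamma,d)$-blind family, where $d>0$. Then $X$ contains a finite-dimensional compact convex set $C'$, with $\operatorname{diam}C'\le1$, that has the following property. For every randomized method with $N$ evaluations, there are two contractions of $C'$ with a common fixed point for which it finds a $\frac{4d}{9D}$-solution with probability at most $(N+1)\gamma$.*

*Proof.* First consider a deterministic method on the original set. We may give it both values at each query. Regard its output as a query $z_{N+1}$, and simulate it by answering the $k$th query $z_k$ with $G_{k,z_k}(\omega|k)$. In the simulation, $z_k$ depends only on $\omega|(k-1)$. So, with probability at least $1-(N+1)\gamma$, (6) holds at $z_k$ for every $k$. In that event the simulation agrees with the true run, and one residual at $z_{N+1}$ is at least $d/2$. For a randomized method, averaging gives one leaf with the same probability bound.

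The finitely many mappings have a common contraction constant $\theta<1$. Embed the span of their domain in $X$ with distortion $1+\eta$, where $\eta\le1/10$ and $(1+\eta)\theta<1$, and divide by $(1+\eta)D$. The transported mappings are still contractions, and the residual bound becomes at least $d/(2.2D)>4d/(9D)$. □

**Lemma 8.** *Attach points $y_\nu^1,y_\nu^2$ of a normed space to each node $\nu$, with $y_\omega^1=y_\omega^2=:p_\omega$ at the leaves. Let $C$ be the convex hull of all these points, and let $S_\nu$ be the set of $p_\omega$ with $\omega$ equal to or below $\nu$. Suppose that $\rho_0>\rho_1>\dots>\rho_K=0$ and a vector $v$ satisfy the following conditions.*

(a) *$\|y^i_{\omega|k}-y^i_{\omega|(k-1)}\|<\rho_{k-1}-\rho_k$ for all $\omega$, $i$, and $1\le k\le K$.*

(b) *For each $z\in C$, each $1\le k\le N+1$, and each node of depth $k-1$, at most a fraction $\gamma$ of its children $\nu$ satisfy $\operatorname{dist}(z,S_\nu)<\rho_k$.*

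(c) *$y^1_\nu-y^2_\nu\in\{tv:t\ge1\}$ at all nodes of depth at most $N+1$.*

*Then $C$ carries an $(N,\gamma,\|v\|)$-blind family.*

*Proof.* Let $\Gamma_i^\omega:[0,\rho_0]\to C$ interpolate linearly between the values $\Gamma_i^\omega(\rho_k)=y^i_{\omega|k}$. Put $d_0(z)=0$ and $d_l(z)=\operatorname{dist}(z,S_{\omega|l})$ for $l\ge1$. Define

$$\psi_\omega(z)=\min_{0\le l\le K}\max\{\rho_l,d_l(z)\},\qquad T_i^\omega=\Gamma_i^\omega\circ\psi_\omega. \tag{7}$$

The function $\psi_\omega$ is $1$-Lipschitz, takes values in $[0,\rho_0]$, and vanishes at $p_\omega$. By (a), both mappings are contractions fixing $p_\omega$.

Let $k\le N+1$ and suppose that $d_k(z)\ge\rho_k$. Since $d_l(z)$ is nondecreasing in $l$, the minimum in (7) is attained at some $l\le k$, and it is at least $\rho_k$. Thus $T_i^\omega z$ equals the value obtained by restricting the minimum to $l\le k$, which depends only on $\omega|k$. By (c), $\|T_1^\omega z-T_2^\omega z\|\ge\|v\|$. Condition (b) gives the required probability. □

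## 3. Main Results

**Theorem 9.** *For a real Banach space $X$, the following statements are equivalent.*

(i) *$X$ satisfies the lens condition.*

(ii) *For all $m\ge1$, $L\ge1$, and $\varepsilon>0$ there is an $N$ with the following property. On each nonempty closed convex $C\subset X$ with $\operatorname{diam}C\le1$, some deterministic method finds, within $N$ evaluations, an $\varepsilon$-solution for any $m$ pseudocontractive $L$-Lipschitz self-mappings having a common fixed point.*

(iii) *For every $\varepsilon>0$ there is an $N$ with the following property. On each nonempty finite-dimensional compact convex $C\subset X$ with $\operatorname{diam}C\le1$, some randomized method finds, within $N$ evaluations and with probability at least $1/2$, an $\varepsilon$-solution for any two contractions of $C$ having a common fixed point. The contraction constants may be arbitrarily close to $1$.*

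*If $X$ is not superreflexive, then (iii) already fails for $\varepsilon=1/5$.*

*Proof.* **(i) implies (ii).** Let $R_j$ be associated with $T_j$ by Lemma 2. For $a\in C$ and $r,\varepsilon\in(0,1]$ we describe a deterministic search $\mathcal S(a,r,\varepsilon)$. Take $\delta,Q$ from Lemma 4 for $\varepsilon/4$, and put $\eta=\delta\varepsilon/16$. Start with the ball $B(a,r)$, and process each ball $B(z,s)$ as follows.

1. Compute $y_j\in C$ with $\|y_j-R_jz\|\le\eta$ for all $j$. If $\|y_j-z\|\le\varepsilon/2$ for all $j$, return $z$ and stop.
2. Otherwise, if $s<\varepsilon/8$, discard the ball.
3. Otherwise choose $j$ with $\|y_j-z\|>\varepsilon/2$. Cover $C\cap B(z,s+\eta)\cap B(y_j,s+\eta)$ by $Q$ balls of radius $(1-\delta/2)s$ with centers in $C$. Process those whose centers lie in $B(a,2r)$.

Step 3 is possible because $s+\eta\le2$ and $(1-\delta)(s+\eta)\le(1-\delta/2)s$. The search tree has branching at most $Q$ and depth at most $1+(2/\delta)\ln(8/\varepsilon)$. So the number of evaluations is bounded in terms of $X$, $m$, and $\varepsilon$. Any returned point satisfies

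$$\|z-a\|\le2r,\qquad\max_j\|z-R_jz\|\le\varepsilon. \tag{8}$$

Suppose that $p\in\mathcal F\cap B(a,r)$. Whenever $p\in B(z,s)$, we have $\|y_j-p\|\le s+\eta$, so Step 3 retains a ball containing $p$. Once such a ball has radius $s<\varepsilon/8$, we get $\|y_j-z\|\le2s+\eta<\varepsilon/2$ for all $j$. Hence the search succeeds whenever $B(a,r)$ meets $\mathcal F$. By Lemma 2, $\mathcal S(a,1,\varepsilon/(4L))$ proves (ii).

**(ii) implies (iii).** This is immediate.

**(iii) implies (i).** Suppose that $X$ is not superreflexive or fails the lens condition. Fix $N$ and $\gamma\in(0,1)$. We construct an $(N,\gamma,d)$-blind family, in a space finitely representable in $X$, on a set of diameter at most $D$. The ratio $d/D>0$ will not depend on $N$ or $\gamma$. Lemma 7, with $(N+1)\gamma<1/2$, then shows that (iii) fails. There are three cases.

*Case 1: $X$ is not superreflexive.* Use the norm of Lemma 3, and put

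$$r=\min_{\alpha\in\mathbb R}\|(-\alpha,1,\alpha-1)\|>0. \tag{9}$$

The minimum is attained at some $\alpha\in[0,1]$. Indeed, if $\alpha>1$, merging the last two entries shows that the norm is at least its value at $1$. If $\alpha<0$, merging the first two shows that it is at least its value at $0$. Fix a minimizer $\alpha\in[0,1]$.

Take a tree of depth $K=10(N+1)$ and branching at least $2K/\gamma$. Order the coordinates as follows: two indices $s_1<s_2$, then the nonroot nodes in depth-first order, then two indices $t_2<t_1$. A nonroot node $\nu$ and its descendants form an interval $J_\nu$. For $\nu$ of depth $k$, set

$$c_i=\alpha e_{s_i}+(1-\alpha)e_{t_i},\qquad y_\nu^i=\frac1K\sum_{l=1}^ke_{\nu|l}+\Big(1-\frac kK\Big)c_i,\qquad\rho_k=r\Big(1-\frac kK\Big)\Big(1+\frac1{2K}\Big).$$

We have $\|e_\nu-c_i\|=r$. Hence the set $C$ of Lemma 8 has diameter at most $2r$, and each step has length $r/K$, which gives (a). Merging the middle entries of $c_1-c_2$ gives $\|c_1-c_2\|\ge r$. Condition (c) holds with $v=\frac9{10}(c_1-c_2)$.

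Every $z\in C$ has nonnegative coordinates with sum $1$. Among the children $\nu$ of a given node, fewer than $2K$ have $\sum_{s\in J_\nu}z_s>1/(2K)$. Take any other child, of depth $k$, and any $p_\omega\in S_\nu$. The coordinates of $p_\omega-z$ have total sum $0$, and their sum over $J_\nu$ is at least $(K-k+\frac12)/K$. Merge them into three blocks: before $J_\nu$, inside it, and after it. By (9),

$$\|p_\omega-z\|\ge r\,\frac{K-k+1/2}K\ge\rho_k.$$

This proves (b). We may take $d=9r/10$ and $D=2r$, so that $4d/(9D)=1/5$.

In the remaining cases $X$ is superreflexive, and we work in the space $Y$ of Lemma 6. Put $v=c_1-c_2$. For $h\in W:=\operatorname{span}\{e_s:s\ne0\}$, define

$$g(h)=\min_{w\in\Delta}\|e_0+h-w\|-1.$$

By deletion and (5), $0\le g(h)\le\|h\|$.

*Case 2: there are $h\in W$ of arbitrarily small norm with $g(h)>0$.* Here we hide the solution behind a sequence of ever smaller perturbations. Let $K=N+2$. Choose $h_1,\dots,h_{K-1}\in W$ successively so that

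$$g_k:=g(h_k)>0,\qquad\|h_1\|\le\tfrac12,\qquad\|h_{k+1}\|\le g_k/8.$$

Let $\Lambda$ be $1$ plus the sum of the absolute values of all their coefficients. Take a tree of depth $K$ and branching at least $4\Lambda/(\gamma\min_kg_k)$.

Assign an interval $J_\nu\subset\mathbb Z$ to each nonroot node, with disjoint intervals for siblings. A leaf $\omega$ receives a single index, whose basis vector we call $e_\omega$. For a node $\nu$ of depth $k<K$, the interval $J_\nu$ holds first a copy of the part of $h_k$ with negative indices, then the intervals of the children, then a copy of the part with positive indices. Call this copy $h_\nu$. For each leaf $\omega$ below $\nu$, the vector $e_\omega+h_\nu$ is an order-preserving rearrangement of $e_0+h_k$.

For nodes $\nu$ of depth $k<K$ and for leaves $\omega$, set

$$y_\nu^i=c_i+\sum_{l=1}^kh_{\nu|l},\qquad p_\omega=e_\omega+\sum_{l=1}^{K-1}h_{\omega|l}.$$

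Put $\rho_0=2$, $\rho_k=1+g_k/2$ for $1\le k<K$, and $\rho_K=0$. Then $\rho_0-\rho_1\ge3/4>\|h_1\|$. For $2\le k<K$ we have $\rho_{k-1}-\rho_k\ge\frac72\|h_k\|>\|h_k\|$. The last step has length $\|e_\omega-c_i\|=1<\rho_{K-1}$. So (a) holds, and (c) is clear. All the points have norm at most $3$.

Each $z\in C$ has the form $w+\sum z_se_s$ with $w\in\Delta$ and $\sum|z_s|\le\Lambda$. Let $\nu$ have depth $k$, where $1\le k<K$, and let $p_\omega\in S_\nu$. Delete from $p_\omega-z$ all coordinates outside the support of $e_\omega+h_\nu$. This gives

$$\|p_\omega-z\|\ge\|e_\omega+h_\nu-w\|-2\sum_{s\in J_\nu}|z_s|\ge1+g_k-2\sum_{s\in J_\nu}|z_s|.$$

The right side is less than $\rho_k$ for at most $4\Lambda/g_k$ children of a given node. Thus (b) holds, and we may take $d=\|v\|$ and $D=6$.

*Case 3: there is an $\alpha>0$ such that $g(h)=0$ whenever $\|h\|\le\alpha$.* Here we show that the norm is flat in many directions, and we use those directions for decoys.

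The set $P=\{w\in\Delta:\|e_0-w\|\le1\}$ is convex and contains $c_1,c_2$. Take $w_0$ in its relative interior. Choose $t\in(0,1)$ such that $w_0\pm tv\in P$ and $w_0+t(w_0-w)\in P$ for all $w\in P$.

If $\|h\|\le\alpha$, some $w\in\Delta$ satisfies $\|e_0+h-w\|=1$, and $w\in P$ by deletion. Average $e_0+h-w$ and $e_0-w_0-t(w_0-w)$ with weights $t/(1+t)$ and $1/(1+t)$. This gives $\|e_0-w_0+\frac t{1+t}h\|\le1$.

Put $\kappa=\min\{t\alpha/4,t/2\}$. One more averaging gives $\|e_0-w_0+sv+h\|\le1$ whenever $|s|\le\kappa$ and $\|h\|\le\kappa$. By symmetry and convexity of the unit ball, and by shifting indices,

$$\|a(e_b-w_0)+sv+h\|\le\max\{|a|,\ |s|/\kappa,\ \|h\|/\kappa\} \tag{10}$$

for all $a,s\in\mathbb R$, $b\in\mathbb Z$, and $h\in\operatorname{span}\{e_l:l\ne b\}$. Put $w_1=w_0+\kappa v$ and $w_2=w_0-\kappa v$. Both lie in $\Delta$.

For a finite nonempty $B\subset\mathbb Z$, let $\mu_B(w+\sum z_se_s)=|B|^{-1}\sum_{s\in B}z_s$. We claim that

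$$\ell(n):=\sup_{|B|\ge n}\|\mu_B\|\longrightarrow0\qquad\text{as }n\to\infty. \tag{11}$$

Otherwise there are $c>0$, arbitrarily large sets $B$, and unit vectors $z$ with $\mu_B(z)\ge c$. Deletion gives $\|w\|\le1$, so $\|\sum z_se_s\|\le2$ and $|z_s|\le2$. Hence at least $c|B|/4$ of the coordinates are at least $c/2$. Multiplying coefficients by numbers in $[0,1]$ does not increase the norm, by deletion and convexity. Thus $\|e_1+\dots+e_n\|\le4/c$ for every $n$. It follows that $(e_n)_{n\ge1}$ is equivalent to the unit vector basis of $c_0$. This is impossible because the completion of $Y$ is reflexive, so (11) holds.

Set $K=N+1$, $M=K/\gamma$, $M_k=4M^{K-k}$, and $\eta=\kappa/10$. Starting from $n_K=1$, use (11) to choose $n_{k-1}$, a multiple of $n_k$, so large that

$$M_0n_k\big(2/n_{k-1}+4\ell(n_{k-1})\big)\le\eta/(K+1). \tag{12}$$

Put $\zeta=\eta/((K+1)n_0)$ and $\theta=1-\zeta/2$. Partition $B_0=\{1,\dots,n_0\}$ into blocks of size $n_1$, each of these into blocks of size $n_2$, and so on. A leaf $\omega$ of the resulting tree is a chain $B_0\supset B_1\supset\dots\supset B_K=\{b\}$. Let

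$$C=\Big\{w+\sum_{s\in B_0}z_se_s:\ w\in\Delta,\ z_s\ge0,\ \sum z_s\le2\Big\}.$$

Its diameter is at most $10$. Write $\mu_k=\mu_{B_k}$. On $C$, define $\Sigma_0=\sigma_0=\zeta$ and, for $1\le k\le K$,

$$\Sigma_k=\max\{\Sigma_{k-1},M_{k-1}\mu_{k-1}\},\qquad\sigma_k=\Sigma_k-\Sigma_{k-1}.$$

Finally, put

$$U(z)=\sum_{k=0}^K\sigma_k(z)\sum_{s\in B_k\setminus\{b\}}e_s,\qquad V(z)=\min\{1,2\|z-e_b\|\}\,U(z),$$

$$\beta(z)=\max\{\Sigma_K(z),\,1-\theta\|z-e_b\|\},\qquad T_i^\omega z=(1-\beta(z))w_i+\beta(z)e_b+V(z). \tag{13}$$

For $k\ge1$ we have $0\le\sigma_k\le2M_0/n_{k-1}$, and $\sigma_k$ is $2M_0\ell(n_{k-1})$-Lipschitz. By (12),

$$\Sigma_K\le\sum_{k=0}^Kn_k\sigma_k\le\eta,\qquad\|U\|\le2\eta,$$

and both $U$ and $\Sigma_K$ are $\eta$-Lipschitz. Hence $0\le\beta\le1$, $T_i^\omega(C)\subset C$, and $T_i^\omega e_b=e_b$. Moreover, $\beta$ is $\theta$-Lipschitz and $V$ is $5\eta$-Lipschitz. With $a=\beta(z)-\beta(z')$,

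$$T_i^\omega z-T_i^\omega z'=a(e_b-w_0)\mp a\kappa v+V(z)-V(z').$$

Since $5\eta/\kappa=1/2\le\theta$, inequality (10) shows that $T_i^\omega$ is a $\theta$-contraction.

It remains to prove blindness. Fix $z\in C$, $1\le k\le K$, and $B_{k-1}$. Given $B_{l-1}$, the nonnegative variable $\mu_l(z)$ has mean $\mu_{l-1}(z)$. By Markov's inequality, with conditional probability at least $1-K/M=1-\gamma$,

$$\mu_l(z)\le M\mu_{l-1}(z)\qquad(k\le l\le K).$$

On this event $M_l\mu_l(z)\le\Sigma_k(z)$ for $k\le l\le K$. Therefore $\sigma_l(z)=0$ for $l>k$, and $4z_b\le\Sigma_k(z)$. Deletion and (5) give

$$\|z-e_b\|\ge1-2z_b\ge1-\Sigma_k(z)/2\ge1/2.$$

It follows that $1-\theta\|z-e_b\|\le\zeta/2+\Sigma_k(z)/2\le\Sigma_k(z)$. Thus $\beta(z)=\Sigma_k(z)$ and $V(z)=U(z)$, and (13) becomes

$$T_i^\omega z=(1-\Sigma_k(z))w_i+\sum_{l=0}^k\sigma_l(z)\sum_{s\in B_l}e_s.$$

The right side lies in $C$ and depends only on $\omega|k$. The two values differ by $2(1-\Sigma_k(z))\kappa v$. So the family is blind with $d=\kappa\|v\|$ and $D=10$. This settles all three cases. □

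The search used above also gives strong convergence. The selection rule in the next proof is a finite injury argument of the kind familiar in computability theory [21].

**Theorem 10.** *Let $X$ satisfy the lens condition. Let $C\subset X$ be nonempty, closed, convex, and separable, with $\operatorname{diam}C\le1$, and let $L\ge1$. There is a deterministic method that, for any $L$-Lipschitz pseudocontractions $T_1,\dots,T_m:C\to C$ with $\mathcal F\ne\emptyset$, generates a sequence $(x_n)$ converging strongly to a point of $\mathcal F$. It satisfies $\max_j\|x_n-T_jx_n\|\le4L/n$. The number of evaluations needed to produce $x_n$ is bounded in terms of $X$, $m$, and $n$.*

*Proof.* Fix a dense sequence $(a_l)$ in $C$ and put $r_k=2^{-k}$. Call $(a_l,k)$ *alive at stage $n$* if $\mathcal S(a_l,r_k,1/i)$ succeeds for every $i\le n$. Call it *good* if it is alive at all stages. The pair is good if $B(a_l,r_k)$ meets $\mathcal F$. Conversely, if it is good, then $B(a_l,4r_k)$ meets $\mathcal F$, by (8) and Lemma 5.

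At stage $n$, put $b_0=a_1$. For $k=1,\dots,n$, let $b_k$ be the first of $a_1,\dots,a_n$ such that $(b_k,k)$ is alive and $\|b_k-b_{k-1}\|\le5r_{k-1}$. Stop if there is none. For the last $b_k$ obtained, let $x_n$ be the point returned by $\mathcal S(b_k,r_k,1/n)$. The bounds on residuals and evaluations follow from Lemma 2 and the proof of Theorem 9.

We show by induction that each $b_k$ is eventually defined and equal to a fixed $b_k^*$, with $(b_k^*,k)$ good. This is clear for $k=0$. Given $b_{k-1}^*$, choose $p\in\mathcal F\cap B(b_{k-1}^*,4r_{k-1})$. Any $a_l\in B(p,r_k)$ gives a good pair and satisfies the distance constraint. Let $b_k^*$ be the first term with these two properties. Each of the finitely many earlier terms violates the constraint or eventually ceases to be alive. So $b_k=b_k^*$ at all late stages.

For every $k$, we therefore have $\|x_n-b_k^*\|\le\sum_{l\ge k}5r_l+2r_k=12r_k$ when $n$ is large. Thus $(x_n)$ is Cauchy, and its limit lies in $\mathcal F$ by continuity. □

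Allowing a change of norm gives the following consequence.

**Corollary 11.** *A real Banach space $X$ has property (ii) of Theorem 9 for some equivalent norm if and only if it is superreflexive. It has that property for every equivalent norm if and only if it is finite-dimensional.*

*Proof.* The first statement follows from Theorem 9 and [17], since superreflexivity is preserved by renorming. Finite-dimensional spaces always satisfy the lens condition.

Let $X$ be infinite-dimensional. Fix a unit vector $v$ and $\eta\in(0,1)$, and define the equivalent norm

$$\|x\|_\eta=\max\{(1-\eta)\|x\|,\ \operatorname{dist}(x,\mathbb Rv)\}.$$

In the original norm, choose unit vectors $p_k$ at distance $1$ from $\operatorname{span}\{v,p_1,\dots,p_{k-1}\}$. Then $\eta v,-\eta v,p_1,\dots,p_n$ is a $(2\eta(1-\eta),0,n)$-configuration for $\|\cdot\|_\eta$, for every $n$. □

## 4. Examples

The following test produces configurations. Suppose that $\|p_k\pm v\|\le1$ and that functionals $j_k$ of norm at most one satisfy

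$$j_k(p_k)\ge1-\delta,\qquad j_k(v)=0,\qquad j_k(p_l)\le0\quad(l<k). \tag{14}$$

Then $v,-v,p_1,\dots,p_n$ is a $(2\|v\|,\delta,n)$-configuration.

**Example 1.** *Let $F$ be finite-dimensional and not strictly convex, and let $1<q<\infty$. Then $\ell_q\oplus_2F$ has the properties in Theorem 9 if and only if $q=2$.* In particular, strict convexity is not necessary, even in infinite dimensions.

For $q=2$, every ultrapower has the form $H\oplus_2F$ with $H$ a Hilbert space. A weakly null sequence there satisfies $\|f_k-c\|^2-\|f_k\|^2\to\|c\|^2$. Lemma 6(a) would force $c_1=c_2=0$, so the lens condition holds.

Let $q\ne2$, and write $\xi^*=|\xi|^{q-1}\operatorname{sgn}\xi$. Let $\xi$ take the value $1$ with probability $\pi$ and the value $-2$ otherwise, where $\pi$ lies strictly between $2/3$ and $2^{q-1}/(1+2^{q-1})$. Then $\mathbb E\xi$ and $\mathbb E\xi^*$ have opposite signs. Normalize $\xi$ in $L_q$ and put $c=-\mathbb E\xi\cdot\mathbb E\xi^*>0$. Independent copies $\xi_1,\dots,\xi_n$ live on a finite probability space, whose $L_q$ space is isometric to a coordinate subspace of $\ell_q$.

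Choose $a,u\in F$ with $u\ne0$ and $\|a\|=\|a\pm u\|=1$. A norming functional $j$ of $a$ satisfies $j(u)=0$. With $t^2=c/(1+c)$, the choices

$$p_k=(\sqrt{1-t^2}\,\xi_k,\ ta),\qquad v=(0,tu),\qquad j_k=(\sqrt{1-t^2}\,\xi_k^*,\ tj)$$

satisfy (14) with $\delta=0$, for every $n$.

**Example 2.** *The space $X=(\bigoplus_{q=2}^\infty\ell_q^2)_{\ell_2}$ is strictly convex and isomorphic to $\ell_2$, but it fails the lens condition.* Thus Bruck's identity alone gives no uniform evaluation bound.

Index $2^n$ summands with $q\ge q_0$ by the sign vectors $s\in\{-1,1\}^n$, and put $\lambda=2^{-1/q_0}$. In the summand $s$, let $p_k$, $v$, and $j_k$ have the components $2^{-n/2}(\lambda s_k,0)$, $2^{-n/2}(0,\lambda)$, and $2^{-n/2}(s_k,0)$, respectively. Then $\|p_k\pm v\|\le1$, $\|v\|=\lambda$, and (14) holds with $\delta=1-\lambda$. This tends to zero as $q_0\to\infty$.

**Remark 3.** Theorems 9 and 10 treat the finite-family problem of [1], on bounded sets, in the largest class of Banach spaces that admits uniform evaluation bounds. Variational inequalities are included whenever their solutions are the fixed points of a nonexpansive self-mapping that can be evaluated, such as $Q_C(I-\gamma A)$ in the setting of [22].

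**Remark 4.** The hard domain in Theorem 9 depends on $N$. The theorem excludes bounds that are uniform in the domain; it does not exclude convergence without a rate. The upper bounds count evaluations only. They ignore the work of constructing the coverings, and we do not claim that their size is optimal.
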